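# An Elementary Proof of the Corrected Duality Theorem for Risk-Constrained Nonconvex Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The zero duality gap theorem of Kalogerias [2022] is false as stated, so it cannot be proved at its original strength. Kalogerias and Pougkakiotis have since given a counterexample and a corrected theorem, in which services are averaged over a conditionally nonatomic part of the state before risk is evaluated. We give a short, elementary proof of the corrected theorem at full strength. It assumes concave utilities on a convex set, decomposable policies and Slater's condition, and allows all real-valued convex risk measures on $\mathcal L_r$, $1\le r\le\infty$. A rounding step from linear algebra and dominated convergence replace the theory of vector measures. We also show that the original statement fails for every law-invariant risk measure in its class that preserves constants, other than the expectation, and that it holds when the risk envelopes are totally bounded in $\mathcal L_1$.

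**Notation:** Vectors are set in bold, and inequalities between them are component-wise. The indicator of a set $E$ is $1_E$, the all-ones vector is $\mathbf 1$, and $\operatorname{cl}$ denotes closure. A number is *fractional* if it lies in $(0,1)$. Elements of $\mathcal L_r$ spaces are represented by Borel functions.

## 1 Introduction and Problem Setting

Let $\mathbf H$ be a random state with values in $\mathcal H\triangleq\mathbb R^{N_H}$ and law $\mathrm P$. Each policy $\mathbf p$ in a set $\Pi$ produces a random service vector $\mathbf W_{\mathbf p}:\mathcal H\to\mathbb R^N$. Given real-valued convex risk measures $\rho_1,\dots,\rho_N$, put $R_i(Z)\triangleq-\rho_i(-Z)$ and $\mathbf R(\mathbf Z)\triangleq(R_1(Z_1),\dots,R_N(Z_N))$. We study programs of the form

$$
\begin{array}{ll}
\underset{\mathbf x,\ \mathbf p(\cdot)}{\text{maximize}} & g^o(\mathbf x)\\
\text{subject to} & \mathbf x\le \mathbf R(\mathbf W_{\mathbf p}),\quad \mathbf g(\mathbf x)\ge\mathbf 0,\quad (\mathbf x,\mathbf p)\in\mathcal X\times\Pi,
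\end{array}\tag{1}
$$

where $g^o:\mathbb R^N\to\mathbb R$ and $\mathbf g:\mathbb R^N\to\mathbb R^{N_g}$ are utilities and $\mathcal X\subseteq\mathbb R^N$. Services come from a function $\mathbf f$, which need not be concave or continuous, in one of two ways.

**The original model.** In [Kalogerias, 2022], policies are Borel maps $\mathcal H\to\mathbb R^{N_p}$, and

$$
\mathbf W_{\mathbf p}(\mathbf h)=\mathbf f(\mathbf p(\mathbf h),\mathbf h)\tag{RCP}
$$

is assumed integrable for every $\mathbf p\in\Pi$. The risk measures have the form

$$
\rho_i(Z)=\sup_{\zeta\in\mathbb A^i}\mathbb E\{\zeta Z\},\qquad\text{so that}\qquad R_i(Z)=\inf_{\zeta\in\mathbb A^i}\mathbb E\{\zeta Z\},\qquad Z\in\mathcal L_1(\mathrm P,\mathbb R).\tag{2}
$$

Each *risk envelope* $\mathbb A^i$ is a nonempty set of Borel functions with $|\zeta|\le\gamma$ a.e., for a fixed $\gamma<\infty$. Examples are the conditional value-at-risk $\mathrm{CVaR}^\beta$, whose envelope is $\{0\le\zeta\le1/\beta,\ \mathbb E\{\zeta\}=1\}$, and the mean-absolute deviation.

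**The smoothed model.** In [Kalogerias and Pougkakiotis, 2026], a later version of the same article, the state has a second part $\mathbf U$ with values in $\mathcal U\triangleq\mathbb R^{N_U}$. Let $\kappa_{\mathbf h}$ be the conditional law of $\mathbf U$ given $\mathbf H=\mathbf h$. Policies are Borel maps $\mathcal H\times\mathcal U\to\mathbb R^{N_p}$, and

$$
\mathbf W_{\mathbf p}(\mathbf h)=\int \mathbf f(\mathbf p(\mathbf h,\mathbf u),\mathbf h,\mathbf u)\,\kappa_{\mathbf h}(d\mathbf u).\tag{RCP-S}
$$

For a fixed $r\in[1,\infty]$ and every $\mathbf p\in\Pi$, the integrand is assumed to lie in $\mathcal L_r$ of the joint law of $(\mathbf H,\mathbf U)$. Each $\rho_i$ is an arbitrary real-valued convex function on $\mathcal L_r(\mathrm P,\mathbb R)$.

We use the labels (RCP) and (RCP-S) for the corresponding versions of (1). A constant $\mathbf U$ turns the second formula for $\mathbf W_{\mathbf p}$ into the first. A constant $\mathbf H$ with $\rho_i=\mathbb E$ gives the risk-neutral problem, whose strong duality follows from Lyapunov's convexity theorem [Luo and Zhang, 2008, Ribeiro, 2012].

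Theorem 1 of [Kalogerias, 2022] asserts a zero duality gap for (RCP), under conditions recalled in Section 3. **That assertion is false.** Kalogerias and Pougkakiotis [2026, Section 5] give a mean-CVaR instance with a positive gap, and they prove strong duality for (RCP-S) instead. As outlined in their Section 1.1, the proof builds a vector measure with uncountably many coordinates, verifies that its densities form a thin set, and applies the convexity theorem of Kingman and Robertson [1968].

Our main contribution is a simpler proof of that corrected theorem. It uses no Lyapunov-type theorem, weak compactness, Krein–Milman theorem, measurable selection theorem or dual representation of risk. The idea is to start from a fractional mixture of two policies and round it on finer and finer partitions of $\mathcal U$, leaving at most $N$ cells undecided each time. For each $\mathbf h$, at most $N$ points then stay undecided forever, and they carry no mass.

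We also prove two results on the extent to which the original assertion is valid. We do not treat the separate theorem of Kalogerias and Pougkakiotis on nondecomposable policies.

## 2 Lagrangian Duality

Collect the constraints of (1) in the vector $\mathbf c(\mathbf x,\mathbf p)\triangleq(\mathbf g(\mathbf x),\ \mathbf R(\mathbf W_{\mathbf p})-\mathbf x)$. For multipliers $\boldsymbol\lambda=(\boldsymbol\lambda_g,\boldsymbol\lambda_\rho)\in\mathbb R^{N_g}\times\mathbb R^N$, the Lagrangian and the dual function are

$$
\mathsf L(\mathbf x,\mathbf p,\boldsymbol\lambda)\triangleq g^o(\mathbf x)+\langle\boldsymbol\lambda,\mathbf c(\mathbf x,\mathbf p)\rangle,\qquad
\mathsf D(\boldsymbol\lambda)\triangleq\sup_{(\mathbf x,\mathbf p)\in\mathcal X\times\Pi}\mathsf L(\mathbf x,\mathbf p,\boldsymbol\lambda).
$$

Let $\mathsf P^*$ be the value of (1), and let $\mathsf D^*\triangleq\inf_{\boldsymbol\lambda\ge\mathbf 0}\mathsf D(\boldsymbol\lambda)$. When $\boldsymbol\lambda\ge\mathbf 0$ we have $\mathsf L\ge g^o$ at every feasible pair, so $\mathsf P^*\le\mathsf D^*$. Equality is called a *zero duality gap*. We speak of *strong duality* if the infimum defining $\mathsf D^*$ is also attained.

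## 3 Main Results

The two models share the following hypotheses.

**Assumption 1 (Common Structure).**

1. *The functions $g^o$ and $\mathbf g$ are concave.*
2. *The set $\mathcal X$ is convex.*
3. *The set $\Pi$ is decomposable: if $\mathbf p,\mathbf p'\in\Pi$ and $E$ is a Borel subset of their domain, then $1_E\mathbf p+1_{E^c}\mathbf p'\in\Pi$.*
4. *Slater's condition holds: $\mathbf c(\mathbf x,\mathbf p)>\mathbf 0$ for some $(\mathbf x,\mathbf p)\in\mathcal X\times\Pi$.*

The corrected theorem is [Kalogerias and Pougkakiotis, 2026, Theorem 1]. We prove it in Section 4.

**Theorem 1 (Strong Duality of the Smoothed Model).** *Suppose that (RCP-S) satisfies Assumption 1 and that $\kappa_{\mathbf h}$ is nonatomic for $\mathrm P$-almost every $\mathbf h$. Then strong duality holds.*

The claim of [Kalogerias, 2022] is that (RCP) has zero duality gap whenever Assumption 1 holds, $\mathrm P$ is nonatomic, and the set $\mathcal S\triangleq\{\mathbf R(\mathbf W_{\mathbf p}):\mathbf p\in\Pi\}$ is closed. Its failure goes well beyond mean-CVaR. Recall that $\rho$ is *law-invariant* if $\rho(Z)$ depends only on the law of $Z$.

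**Theorem 2 (Duality Gaps in the Original Model).** *Let $\mathrm P$ be nonatomic. Let $\rho\ne\mathbb E$ be a law-invariant risk measure of the form (2), with $\rho(a)=a$ for every constant $a$. Then there is an instance of (RCP) with $N=2$ and $\rho_1=\rho_2=\rho$ that satisfies Assumption 1, has compact $\mathcal S$, and has $\mathsf P^*<\mathsf D^*$.*

This covers $\mathrm{CVaR}^\beta$ for $0<\beta<1$ and the mean-absolute deviation with any positive trade-off parameter. The original claim does hold under a further condition on the envelopes, and closedness of $\mathcal S$ is then unnecessary.

**Theorem 3 (Strong Duality for Totally Bounded Envelopes).** *Suppose that (RCP) satisfies Assumption 1, that $\mathrm P$ is nonatomic, and that every $\mathbb A^i$ is totally bounded in the norm of $\mathcal L_1(\mathrm P,\mathbb R)$. Then strong duality holds.*

The expectation has envelope $\{1\}$. By Theorems 2 and 3, it is therefore the only law-invariant, constant-preserving risk measure of the form (2) for which the original claim is true. Both theorems are proved in Section 5.

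## 4 Proof of Theorem 1

As in [Chamon et al., 2020, Kalogerias, 2022], we work with the utility-constraint set. Put $\boldsymbol\Phi(\mathbf x,\mathbf p)\triangleq(g^o(\mathbf x),\mathbf c(\mathbf x,\mathbf p))$ and

$$
\mathcal C\triangleq\{\mathbf y\in\mathbb R^{1+N_g+N}:\ \mathbf y\le\boldsymbol\Phi(\mathbf x,\mathbf p)\text{ for some }(\mathbf x,\mathbf p)\in\mathcal X\times\Pi\}.
$$

We show that $\mathcal C$ is convex and then take a supporting hyperplane.

### 4.1 Preliminaries on Rounding

The first lemma is the classical Carathéodory reduction, in the form used by Beck and Fiala [1981] and Bárány and Grinberg [1981]. We include its proof to verify measurability.

**Lemma 1 (Rounding).** *Given $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^n$ and $\mathbf t\in[0,1]^m$, there is $\mathbf t'\in[0,1]^m$ with at most $n$ fractional entries such that*

$$
\sum_j t'_j\mathbf a_j=\sum_j t_j\mathbf a_j,\qquad\text{and}\qquad t'_j=t_j\ \text{ whenever }t_j\in\{0,1\}.
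$$

*Moreover, $\mathbf t'$ can be chosen as a Borel function of $(\mathbf a_1,\dots,\mathbf a_m,\mathbf t)$.*

*Proof of Lemma 1.* Let $J$ index the fractional entries of $\mathbf t$. If $|J|\le n$, do nothing. Otherwise, take the first $l\in J$ for which $\mathbf a_l$ lies in the span of the vectors $\mathbf a_j$ with $j\in J$ and $j<l$. Those vectors are independent, so there is a unique $\mathbf v$ supported on $\{j\in J:j\le l\}$ with $v_l=1$ and $\sum_jv_j\mathbf a_j=\mathbf 0$. Replace $\mathbf t$ by $\mathbf t+s\mathbf v$, where $s$ is the largest number that keeps this point in $[0,1]^m$. This move preserves the sum and the entries in $\{0,1\}$, and it decreases $|J|$. After $m$ repetitions we have $\mathbf t'$.

Each move is Borel. Indeed, $(J,l)$ takes finitely many values, each on a Borel set, because linear dependence is the vanishing of a Gram determinant. On each such set, $\mathbf v$ is given by Cramer's rule for the Gram system. The step $s$ is the least of the ratios $(1-t_j)/v_j$ with $v_j>0$ and $t_j/|v_j|$ with $v_j<0$. ∎

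### 4.2 Core of the Proof: Convexity of $\mathcal C$

The statement of the next lemma is not new. It is a form of the conditional Lyapunov theorem of Dynkin and Evstigneev [1976], and we prove it directly from Lemma 1. For earlier derivations of the unconditional Lyapunov theorem from the related Shapley–Folkman lemma, see [Tardella, 1990, Khan and Rath, 2013].

**Lemma 2 (Exact Splitting).** *Let $\mathbf Z:\mathcal H\times\mathcal U\to\mathbb R^n$, $n\ge1$, be Borel, with $\mathbf Z(\mathbf h,\cdot)$ integrable under $\kappa_{\mathbf h}$ for every $\mathbf h$. For each $\alpha\in[0,1]$ there is a Borel set $E\subseteq\mathcal H\times\mathcal U$ such that*

$$
\int 1_E(\mathbf h,\cdot)\,\mathbf Z(\mathbf h,\cdot)\,d\kappa_{\mathbf h}=\alpha\int\mathbf Z(\mathbf h,\cdot)\,d\kappa_{\mathbf h}\qquad\text{whenever }\kappa_{\mathbf h}\text{ is nonatomic.}
$$

*Proof of Lemma 2.* Enumerate the open boxes of $\mathcal U$ with rational corners. Let $\mathcal P_k$ be the finite partition generated by the first $k$ boxes, with $\mathcal P_0=\{\mathcal U\}$. Each partition refines the previous one, and any two distinct points lie in different cells for all large $k$.

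We construct Borel functions $\theta_k:\mathcal H\times\mathcal U\to[0,1]$, starting from $\theta_0\equiv\alpha$, such that for every $\mathbf h$:

- (a) $\theta_k(\mathbf h,\cdot)$ is constant on each cell of $\mathcal P_k$ and fractional on at most $n$ cells;
- (b) $\int\theta_k(\mathbf h,\cdot)\,\mathbf Z(\mathbf h,\cdot)\,d\kappa_{\mathbf h}=\alpha\int\mathbf Z(\mathbf h,\cdot)\,d\kappa_{\mathbf h}$;
- (c) for $k\ge1$, $\theta_k=\theta_{k-1}$ wherever $\theta_{k-1}\in\{0,1\}$.

Given $\theta_{k-1}$, let $C_1,\dots,C_m$ be the nonempty cells of $\mathcal P_k$. Let $t_j(\mathbf h)$ be the value of $\theta_{k-1}(\mathbf h,\cdot)$ on $C_j$, and let $\mathbf a_j(\mathbf h)\triangleq\int_{C_j}\mathbf Z(\mathbf h,\cdot)\,d\kappa_{\mathbf h}$. These are Borel functions of $\mathbf h$. Apply Lemma 1 and set $\theta_k(\mathbf h,\mathbf u)\triangleq\sum_jt_j'(\mathbf h)1_{C_j}(\mathbf u)$. This function is Borel and satisfies (a)–(c).

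Let $E\triangleq\bigcup_k\{\theta_k=1\}$, and fix $\mathbf h$ with $\kappa_{\mathbf h}$ nonatomic. By (c), $\theta_k(\mathbf h,\mathbf u)=1_E(\mathbf h,\mathbf u)$ for all large $k$, unless $\theta_k(\mathbf h,\mathbf u)$ is fractional for every $k$. *There are at most $n$ such points $\mathbf u$*, since $n+1$ of them would eventually occupy $n+1$ different cells, contrary to (a). A finite set is $\kappa_{\mathbf h}$-null, so dominated convergence in (b) gives the result. ∎

Now take $(\mathbf x,\mathbf p),(\mathbf x',\mathbf p')\in\mathcal X\times\Pi$ and $\alpha\in[0,1]$. Apply Lemma 2 to

$$
\mathbf Z\triangleq\mathbf f(\mathbf p(\cdot),\cdot)-\mathbf f(\mathbf p'(\cdot),\cdot),
$$

redefined as zero for those $\mathbf h$ at which it is not $\kappa_{\mathbf h}$-integrable. Such $\mathbf h$ form a Borel $\mathrm P$-null set.

The policy $\mathbf q\triangleq1_E\mathbf p+1_{E^c}\mathbf p'$ belongs to $\Pi$, and $\mathbf f(\mathbf q(\cdot),\cdot)=\mathbf f(\mathbf p'(\cdot),\cdot)+1_E\mathbf Z$ for $\mathbf h$ outside that null set. Integrating against $\kappa_{\mathbf h}$ gives

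$$
\mathbf W_{\mathbf q}=\alpha\mathbf W_{\mathbf p}+(1-\alpha)\mathbf W_{\mathbf p'}\qquad\mathrm P\text{-a.e.}
$$

The point $\mathbf x_\alpha\triangleq\alpha\mathbf x+(1-\alpha)\mathbf x'$ lies in $\mathcal X$. Since $g^o$, $\mathbf g$ and $\mathbf R$ are concave,

$$
\boldsymbol\Phi(\mathbf x_\alpha,\mathbf q)\ge\alpha\boldsymbol\Phi(\mathbf x,\mathbf p)+(1-\alpha)\boldsymbol\Phi(\mathbf x',\mathbf p').\tag{3}
$$

Hence $\mathcal C$ is convex, and so is $\operatorname{cl}\mathcal C$.

### 4.3 Convexity of $\operatorname{cl}\mathcal C$ Implies Strong Duality

This step is standard. It uses only Slater's condition and convexity of $\operatorname{cl}\mathcal C$, so it applies to both models. We need the supporting hyperplane theorem [Bertsekas, 2009, Proposition 1.5.1]: if $\mathcal A\subseteq\mathbb R^d$ is nonempty and convex and $\mathbf z$ is not an interior point of $\mathcal A$, then some $\mathbf w\ne\mathbf 0$ satisfies $\langle\mathbf w,\mathbf y\rangle\le\langle\mathbf w,\mathbf z\rangle$ for all $\mathbf y\in\mathcal A$.

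Slater's condition gives $\mathsf P^*>-\infty$. If $\mathsf P^*=\infty$, then $\mathsf D(\boldsymbol\lambda)=\infty$ for all $\boldsymbol\lambda\ge\mathbf 0$ and the conclusion is immediate. So let $\mathsf P^*$ be finite.

The point $(\mathsf P^*,\mathbf 0)$ is not interior to $\operatorname{cl}\mathcal C$. Otherwise $\mathcal C$ would contain a point exceeding it in every coordinate, which would give a feasible pair with value above $\mathsf P^*$. Thus there is $(\lambda_o,\boldsymbol\lambda)\neq\mathbf 0$ with

$$
\langle(\lambda_o,\boldsymbol\lambda),\mathbf y\rangle\le\lambda_o\mathsf P^*\qquad\text{for all }\mathbf y\in\mathcal C.\tag{4}
$$

Decreasing a coordinate of $\mathbf y$ never leaves $\mathcal C$, so $(\lambda_o,\boldsymbol\lambda)\ge\mathbf 0$. If $\lambda_o=0$, then (4) fails at $\mathbf y=\boldsymbol\Phi(\mathbf x,\mathbf p)$ for a Slater pair. We may therefore scale so that $\lambda_o=1$.

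Taking $\mathbf y=\boldsymbol\Phi(\mathbf x,\mathbf p)$ in (4) now gives $\mathsf L(\mathbf x,\mathbf p,\boldsymbol\lambda)\le\mathsf P^*$ on all of $\mathcal X\times\Pi$. Hence $\mathsf D^*\le\mathsf D(\boldsymbol\lambda)\le\mathsf P^*\le\mathsf D^*$, which proves Theorem 1. ∎

## 5 Proofs of Theorems 2 and 3

In this section we work with (RCP), and $\mathrm P$ is nonatomic. Apply Lemma 2 with $\mathcal U=\mathcal H$, $\kappa_{\mathbf h}\equiv\mathrm P$ and an integrand depending only on $\mathbf u$, and take one section of $E$. This shows that for every $\mathbf Y\in\mathcal L_1(\mathrm P,\mathbb R^n)$ and $\alpha\in[0,1]$,

$$
\mathbb E\{(1_E-\alpha)\mathbf Y\}=\mathbf 0\qquad\text{for some Borel }E\subseteq\mathcal H.\tag{5}
$$

In particular, a Borel set $A$ has Borel subsets of every measure in $[0,\mathrm P(A)]$.

### 5.1 Proof of Theorem 2

Write $\mathbb A$ for the envelope of $\rho$, and let $R(Z)\triangleq-\rho(-Z)$. We assign a single channel to one of two users and maximize the smaller of their guarantees:

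$$
\Pi=\{1_B:B\subseteq\mathcal H\text{ Borel}\},\quad\mathbf f(p,\mathbf h)=(p,1-p),\quad\mathcal X=\mathbb R^2,\quad g^o(\mathbf x)=\min\{x_1,x_2\},\quad g\equiv1.
$$

Assumption 1 holds, with the Slater pair $\mathbf x=(-1,-1)$, $p\equiv1$.

By law invariance, $R(1_B)=\varphi(\mathrm P(B))$ for a function $\varphi:[0,1]\to\mathbb R$ with $\varphi(0)=0$ and $\varphi(1)=1$. By (2), $R$ is $\gamma$-Lipschitz on $\mathcal L_1$, and comparing nested sets shows that $\varphi$ is $\gamma$-Lipschitz too. Therefore $\mathcal S=\{(\varphi(t),\varphi(1-t)):t\in[0,1]\}$ is compact, and

$$
\mathsf P^*=\max_{t\in[0,1]}\min\{\varphi(t),\varphi(1-t)\}.\tag{6}
$$

We claim that $\varphi(t)<t$ for $0<t<1$. Since $\rho(\pm1)=\pm1$, every $\zeta\in\mathbb A$ has mean one. Since $\rho\ne\mathbb E$, some $\zeta\in\mathbb A$ is not a.e. constant. Let $b$ be a $t$-quantile of this $\zeta$, and choose $B$ with $\{\zeta<b\}\subseteq B\subseteq\{\zeta\le b\}$ and $\mathrm P(B)=t$. Then

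$$
\varphi(t)-t\le\mathbb E\{\zeta1_B\}-t=\mathbb E\{(\zeta-b)(1_B-t)\}<0,
$$

because the last integrand is nonpositive everywhere and negative on $\{\zeta\ne b\}$. The minimum in (6) is thus below $1/2$ for every $t\in[0,1]$. The maximum is attained, so $\mathsf P^*<1/2$.

For the dual, fix $\boldsymbol\lambda\ge\mathbf 0$ and $\mathbf x=(1/2,1/2)$. The policies $p\equiv1$ and $p\equiv0$ give $\mathbf R(\mathbf W_p)=(1,0)$ and $(0,1)$, so their Lagrangians average to $1/2+\lambda_g$. Hence $\mathsf D(\boldsymbol\lambda)\ge1/2$, and $\mathsf D^*\ge1/2>\mathsf P^*$. ∎

**Remark 1.** For $\mathrm{CVaR}^{1/2}$ we have $\varphi(t)=(2t-1)_+$, so $\mathsf P^*=0$. Under any policy, one of the users goes unserved at least half of the time. The multipliers $\lambda_g=0$ and $\boldsymbol\lambda_\rho=(1/2,1/2)$ show that $\mathsf D^*=1/2$.

**Remark 2.** The proof in [Kalogerias, 2022] breaks at its Lemma 3. For $f\equiv1$, that lemma concerns the $\ell_\infty$-valued measure with coordinates $G_k(E)=\mathbb E\{\lambda_k1_E\}$, where $\{\lambda_k\}$ is $\mathcal L_1$-dense among the functions bounded by $\gamma$. Every Borel set $E$ satisfies

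$$
\big\|\mathbf G(E)-\tfrac12\mathbf G(\mathcal H)\big\|_{\ell_\infty}=\gamma\,\mathbb E\big\{|1_E-\tfrac12|\big\}=\gamma/2,
$$

so the closure of the range of $\mathbf G$ is not convex. The theorem of Uhl [1969] does not apply, because the $\ell_\infty$-valued density is not strongly measurable and hence not Bochner integrable.

### 5.2 Proof of Theorem 3

We use finite-dimensional approximation, as Uhl [1969] does. Fix $(\mathbf x,\mathbf p),(\mathbf x',\mathbf p')\in\mathcal X\times\Pi$, $\alpha\in[0,1]$ and $\varepsilon>0$, and put $\mathbf Z\triangleq\mathbf W_{\mathbf p}-\mathbf W_{\mathbf p'}$. For $\zeta,\zeta'\in\mathbb A^i$ and $K>0$,

$$
\|(\zeta-\zeta')Z_i\|_{\mathcal L_1}\le K\|\zeta-\zeta'\|_{\mathcal L_1}+2\gamma\,\mathbb E\{|Z_i|1_{\{|Z_i|>K\}}\}.
$$

The last term tends to zero as $K\to\infty$. Hence $\{\zeta Z_i:\zeta\in\mathbb A^i,\ 1\le i\le N\}$ is totally bounded in $\mathcal L_1$. Let $Y_1,\dots,Y_n$ be an $\varepsilon$-net for this set, and choose $E$ by (5). Since $|1_E-\alpha|\le1$,

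$$
|\mathbb E\{\zeta(1_E-\alpha)Z_i\}|\le\varepsilon\qquad\text{for all }i\text{ and all }\zeta\in\mathbb A^i.
$$

The policy $\mathbf q\triangleq1_E\mathbf p+1_{E^c}\mathbf p'\in\Pi$ satisfies $\mathbf W_{\mathbf q}=\alpha\mathbf W_{\mathbf p}+(1-\alpha)\mathbf W_{\mathbf p'}+(1_E-\alpha)\mathbf Z$. By (2),

$$
\mathbf R(\mathbf W_{\mathbf q})\ge\alpha\mathbf R(\mathbf W_{\mathbf p})+(1-\alpha)\mathbf R(\mathbf W_{\mathbf p'})-\varepsilon\mathbf 1.
$$

So (3) holds with $\varepsilon\mathbf 1$ subtracted from its right-hand side. As $\varepsilon$ is arbitrary, every convex combination of two points of $\mathcal C$ lies in $\operatorname{cl}\mathcal C$. Thus $\operatorname{cl}\mathcal C$ is convex, and Section 4.3 gives strong duality. ∎
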